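# Dividing the Synergy in Two Simultaneous Vickrey Auctions with Vanishing Bid Increments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two complementary items are sold in simultaneous second-price auctions to bidders with i.i.d. single-dimensional types. With continuous bids, equilibrium says almost nothing about how the synergy is divided between the sellers. We ask which divisions are limits of symmetric equilibria on finite bid grids, when the two increments shrink at a fixed ratio, ties are broken fairly and independently, and the bid ceiling does not bind. For two bidders and any continuous type distribution with support $[0,1]$, we determine these limits exactly. Up to a switching type, the bid for each item is its Shapley value. Above that type, the two bids rise in the ratio of the increments. One explicit inequality identifies the switching types that occur. The Shapley division is therefore always a limit, and it is the only one precisely when the increments are proportional to the Shapley values. Otherwise, the number of equilibria grows at least in inverse proportion to the increment. For more than two bidders, we prove that no other limits arise provided the probability of ties vanishes.

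*Keywords:* Bayes-Nash Equilibrium, Simultaneous Auctions, Discrete Bids, Equilibrium Selection, Shapley Value

## 1. Introduction

We investigate how two sellers of complementary items share revenue when they run simultaneous Vickrey auctions. Our setting is the model of Rabinovich, Naroditskiy, Gerding and Jennings [1]. A bidder of type $\theta$ values the items at $\alpha\theta$ and $\beta\theta$ separately, and at $\gamma\theta$ together. Bids lie on a finite grid, and each auction breaks ties at random.

In [1] the grid makes equilibria computable, and the computations show a curious effect: when the synergy $\gamma-\alpha-\beta$ is large, bidders place equal bids on items of unequal value. The continuous game cannot explain this, because its equilibria include an infinite-dimensional family of ways to spread $\gamma\theta$ over the two bids. We therefore ask whether *the grid itself decides who collects the synergy, and whether its influence persists as it becomes arbitrarily fine*.

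For two bidders the answer to both is yes. A bidder who considers raising one bid by a single increment, or *tick*, cares only about opponents who nearly tie with her. If those opponents tie with her in the other auction, she wins the other item half the time. She then values the item at its stand-alone value plus half the synergy, which is its Shapley value. A bid can stay away from this value only if each of its ticks is matched by a tick in the other auction. In that case the two bids rise in *lockstep*, in the ratio of the tick sizes.

Assuming that the bid ceiling exceeds $\gamma$ and that the ratio of the ticks is fixed, we obtain the following results.

- Every limit of symmetric equilibria follows the Shapley values up to some type $\tau$ and is in lockstep afterwards, where $\tau$ obeys an explicit bound. This holds for two bidders without further conditions, and for any number of bidders if ties vanish.
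- For two bidders, every $\tau$ that obeys the bound occurs. The set of limits is thus known exactly, and does not depend on the type distribution.
- For two bidders, ticks of order $\epsilon$ produce $\Omega(1/\epsilon)$ symmetric equilibria, unless they are proportional to the Shapley values.
- For two bidders and a sufficiently fine common grid, an equilibrium with equal bids exists if and only if $\gamma-\alpha-\beta\ge 2|\beta-\alpha|$.

Section 2 discusses earlier work and Section 3 sets out the model. Section 4 restricts the possible limits, and Section 5 constructs equilibria that attain them. Section 6 returns to equal bids, and Section 7 lists open problems.

## 2. Related Work

The closest work is [1], which proves existence of a symmetric equilibrium on every finite grid. It derives the equilibrium and its uniqueness for two bidders, identical items, uniform types and two bid levels. Heterogeneous items and finer grids are treated numerically, with a bid ceiling of 1. For complements, all runs reported there led to the same strategy. Our results show that uniqueness fails on fine grids with a non-binding ceiling.

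Krishna and Rosenthal [2] analyse simultaneous second-price auctions with synergies for identical items and continuous bids. Their global bidders bid equally on the items, so the question of division does not arise. Szentes [3] finds continua of mixed equilibria for two identical items under complete information. Shin [4] and Gentry *et al.* [5] study existence of monotone equilibria in simultaneous auctions for complements. Our monotonicity lemma is the standard lattice argument of Topkis [6], which also underlies that literature.

Refining a grid is a familiar way to prove existence, as in Athey [7], and Simon and Stinchcombe [8] use finite approximations to refine equilibria. Discrete bids for a single item are studied by Chwe [9] and by Mathews and Sengupta [10]. Rasooly and Gavidia-Calderon [11] show that discretising both bids and values can destroy symmetric pure equilibria. The idea that a vanishing perturbation can select a division of surplus goes back to Nash [12]. We know of no earlier characterisation of grid limits in simultaneous auctions.

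## 3. Simultaneous Vickrey Auctions with Complementary Items

There are $n\ge2$ bidders. Their types are drawn independently from a distribution $F$ that is continuous and strictly increasing on its support $[0,1]$. We write $k\in\{1,2\}$ for one auction and $l$ for the other. Put
$$v_1=\alpha\ge0,\qquad v_2=\beta\ge0,\qquad \kappa=\gamma-\alpha-\beta>0,\qquad \psi_k=v_k+\kappa/2 .$$
Here $\psi_1,\psi_2$ are the Shapley values [13] of the items, and they sum to $\gamma$.

The tick in auction $k$ is $\epsilon_k=r_k\epsilon$, where $r_1,r_2>0$ are fixed and $r_1+r_2=1$. The permitted bids are the multiples of $\epsilon_k$ in $[0,\bar b]$, for a fixed ceiling $\bar b>\gamma$. All limits are taken along sequences $\epsilon\to0$.

Let $p_k$ be the highest opposing bid in auction $k$, and suppose that $N_k$ opponents submit it. A bid $a_k$ wins with probability $w_k=1$, $1/(N_k+1)$ or $0$, according to whether it is above, equal to or below $p_k$. Ties are broken independently across auctions, so the action $a=(a_1,a_2)$ has expected utility
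$$u(\theta,a)=\mathbb E\big[\theta(v_1w_1+v_2w_2+\kappa w_1w_2)-p_1w_1-p_2w_2\big].\tag{1}$$

**Definition 1.** *A strategy $b=(b_1,b_2)$ is an* equilibrium *if, when all opponents use $b$, the action $b(\theta)$ maximises $u(\theta,\cdot)$ for almost every $\theta$. An action is* played *if $b$ selects it with positive probability.*

We use Schmeidler's theorem [14] for existence. It states that a game with an atomless population and finitely many actions has a pure equilibrium, provided payoffs are measurable in the player and depend on the others continuously through the distribution of their actions. Here the population is the set of types.

**Example 1.** *Suppose instead that all non-negative real bids are permitted. Take any strictly increasing $b_1,b_2$ with $b_1(\theta)+b_2(\theta)=\gamma\theta$ and $b_k(\theta)\ge v_k\theta$. If the highest opposing type is $x$, winning both items yields $\gamma(\theta-x)$, and winning only item $k$ yields at most $v_k(\theta-x)$. It is therefore best to win both items when $x<\theta$ and neither when $x>\theta$. Bidding $b(\theta)$ achieves this, so every such $b$ is an equilibrium.*

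We next describe the strategies that the grid selects. Label the auctions so that $r_1/\psi_1\ge r_2/\psi_2$, which means that auction 1 has the coarser tick relative to its Shapley value. Put
$$\Delta=r_1\psi_2-r_2\psi_1=r_1\gamma-\psi_1\ge0 .$$

**Definition 2.** *For $\tau\in[0,1]$, let*
$$b^\tau(\theta)=\big(\psi_1\theta+\Delta(\theta-\tau)_+,\ \ \psi_2\theta-\Delta(\theta-\tau)_+\big).\tag{2}$$
*We call $\tau$* admissible *if*
$$\Delta(1-\tau)\le K,\qquad\text{where}\quad K=\frac\kappa4\min\{1,2r_2\}.\tag{3}$$

Below $\tau$ the bids are the Shapley values. Above $\tau$ they have slopes $r_1\gamma$ and $r_2\gamma$.

The utility (1) is supermodular in $a$. It is also affine in $\theta$, with a slope that is non-decreasing in $a$. Hence, for $\theta\le\theta'$,
$$u(\theta,a)-u(\theta,a\wedge a')\le u(\theta',a\vee a')-u(\theta',a').\tag{4}$$

**Lemma 1.** *Every equilibrium agrees almost everywhere with a non-decreasing step function. For small $\epsilon$, this function satisfies*
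$$v_k\theta-\epsilon_k\le b_k(\theta)\le(v_k+\kappa)\theta+\epsilon_k .\tag{5}$$

*Proof.* Let $a$ and $a'$ be played actions that are optimal for $\theta<\theta'$ respectively, and suppose that $a\not\le a'$. If all opponents play $a$, then $a\vee a'$ can win both items and $a'$ cannot. So $a\vee a'$ has a strictly larger slope than $a'$, and (4) is strict. Its left side is non-negative, which contradicts the optimality of $a'$.

Lowering a played bid $a_k$ by one tick reduces $w_k$ with positive probability, and does so only when $p_k\ge a_k-\epsilon_k$. Each unit of $w_k$ is worth at most $(v_k+\kappa)\theta$, which gives the upper bound. For small $\epsilon$ this leaves room to raise the bid by one tick. Each unit of $w_k$ is worth at least $v_k\theta$, which gives the lower bound. □

From now on we take $b$ to be right-continuous, with $b(1)=b(1-)$. By continuity, both $b(\theta-)$ and $b(\theta)$ are optimal for $\theta$. A *level* of $b_k$ is an interval consisting of all types that submit a given bid in auction $k$.

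All bids above the highest played bid are payoff-equivalent. By (5), the ceiling is therefore irrelevant for small $\epsilon$, and we allow deviations to any non-negative multiple of the tick.

## 4. Limits of Equilibria

We say that *ties vanish* along a sequence of equilibria if the largest probability of a level tends to zero. Equivalently, the largest length of a level tends to zero. We call a sequence of equilibria with $\epsilon\to0$ *regular* if $n=2$ or ties vanish.

Throughout this section we fix a regular sequence and suppress its index. Let $T$ be the highest opposing type, so that $p_k=b_k(T)$, and put $e_k(\theta)=b_k(\theta)-\psi_k\theta$.

### 4.1. One-Tick Deviations

For $n=2$ we have $w_l=\frac12\big(1+\operatorname{sgn}(a_l-b_l(T))\big)$. Raising $a_k$ by one tick therefore changes utility by
$$\frac12\,\mathbb E\Big[\Big(\psi_k\theta-b_k(T)+\frac{\kappa\theta}2\operatorname{sgn}(a_l-b_l(T))\Big)\,\mathbf 1\big\{b_k(T)\in\{a_k,a_k+\epsilon_k\}\big\}\Big].\tag{6}$$

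For $n>2$, let $\mu$ be the largest probability of a level, and fix $\eta>0$. Given $T=x\ge\eta$, a second opponent shares a level with $x$ with probability at most $2(n-2)\mu/F(\eta)$. So, whenever the event in (6) is contained in $\{T\ge\eta\}$, the formula remains true with a uniform $o(1)$ added inside the large parentheses.

For a played action $a$, define
$$S_k^\pm(a)=\mathbb E\big[\operatorname{sgn}(a_l-b_l(T))\ \big|\ b_k(T)\in\{a_k,a_k\pm\epsilon_k\}\big].$$

**Lemma 2.** *There are numbers $\delta\ge\epsilon$ with $\delta\to0$ such that, for every $\theta$ and every $a\in\{b(\theta-),b(\theta)\}$,*
$$\frac{\kappa\theta}2S_k^+(a)-\delta\ \le\ a_k-\psi_k\theta\ \le\ \frac{\kappa\theta}2S_k^-(a)+\delta .\tag{7}$$

*Proof.* For $n=2$, take $\delta=\epsilon$. By (6), the left inequality holds because raising $a_k$ by one tick is unprofitable. The right inequality holds because lowering it is unprofitable, or trivially if $a_k=0$.

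For $n>2$, the same argument gives (7) with error $o(1)$ for $\theta\ge2\eta$, since the levels are eventually short. For $\theta<2\eta$, the bounds (5) give (7) with error $2\kappa\eta+\epsilon$. As $\eta$ is arbitrary, the claim follows. □

The next lemma says that, away from its Shapley value, a bid cannot gain ticks faster than the other bid.

**Lemma 3.** *Let $0\le x<y\le1$.*

*(a) Every jump of $b_k$ has size at most $2\delta$.*

*(b) If $e_k>\delta$ at all jump points of $b_k$ in $(x,y]$, or $e_k<-\delta$ at all of them, then*
$$b_k(y)-b_k(x)\le\frac{r_k}{r_l}\big(b_l(y)-b_l(x)\big)+\epsilon .$$

*(c) In every case,*
$$e_k(y)-e_k(x)\le\frac{r_k}{r_l}\big(b_l(y)-b_l(x)\big)+6\delta .$$

*Proof.* Let $b_k$ jump at $t$, and let $t^-<t<t^+$ be the endpoints of the two levels of $b_k$ that meet there. We claim:

- (i) if $e_k(t)>\delta$, then the jump is one tick and $b_l$ jumps in $(t^-,t]$;
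- (ii) if $e_k(t-)<-\delta$, then the jump is one tick and $b_l$ jumps in $[t,t^+)$.

In case (i), (7) gives $S_k^-(b(t))>0$. So some type bids $b_k(t)$ or $b_k(t)-\epsilon_k$ in auction $k$, and less than $b_l(t)$ in auction $l$. By monotonicity this type is below $t$. It therefore bids $b_k(t)-\epsilon_k$ and lies in $[t^-,t)$, which proves (i). Claim (ii) follows in the same way from $S_k^+(b(t-))<0$.

A jump of several ticks must thus satisfy $-\delta\le e_k(t-)<e_k(t)\le\delta$. This gives (a).

Under either hypothesis of (b), each jump of $b_k$ in $(x,y]$ is one tick. The intervals supplied by (i), or by (ii), are disjoint, and all but at most one lie in $(x,y]$. Counting ticks gives (b).

For (c), let $x'$ be the first point of $[x,y]$ with $e_k\ge-\delta$. If there is none, (b) suffices. Let $y'$ be the last jump point of $b_k$ in $(x',y]$ with $e_k\le\delta$, or put $y'=x'$ if there is none. Then $e_k(y')-e_k(x')\le2\delta$. On the remaining pieces, bound the increase of $e_k$ by that of $b_k$, using (b) on $(x,x')$, (a) at $x'$, and (b) on $(y',y]$. The errors sum to at most $4\delta+2\epsilon\le6\delta$. □

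### 4.2. The Total Bid

By Helly's selection theorem, we may pass to a subsequence along which $b\to b^*$ pointwise on $[0,1]$. Put
$$e_k^*(\theta)=b_k^*(\theta)-\psi_k\theta,\qquad z(\theta)=e_1^*(\theta)+e_2^*(\theta)=b_1^*(\theta)+b_2^*(\theta)-\gamma\theta .$$

Call $x\in(0,1)$ *sharp* if, for every small $\eta>0$, both bids eventually rise by at least two ticks between $x-\eta$ and $x+\eta$. In that case there is a *separating action*, which lies strictly between $b(x-\eta)$ and $b(x+\eta)$ in both coordinates.

**Lemma 4.** *(a) If $x=0$ or $x$ is sharp, then $z(x+)\le0$. (b) If $x=1$ or $x$ is sharp, then $z(x-)\ge0$.*

*Proof.* (a) For $x=0$, use the upper bound in (5). Suppose that $x$ is sharp and $z(x+)>0$. Fix $\theta>x$ with $\gamma\theta<b_1^*(x+)+b_2^*(x+)$, and put $q_k=b_k^*(x+)-v_k\theta$. Then $q_1+q_2>\kappa\theta$, while $q_k\le\kappa\theta$ by the upper bound in (5). Hence both $q_k$ are positive.

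Let type $\theta$ switch from $b(\theta)$ down to a separating action. If $T<x-\eta$, nothing changes. If $T>x+\eta$, she now earns zero, whereas $b(\theta)$ earned at most
$$\kappa\theta w_1w_2-q_1w_1-q_2w_2+o(1)\le-(q_1+q_2-\kappa\theta)w_1w_2+o(1).$$
Moreover, $w_1w_2\ge1/n^2$ when $T<\theta$. The event $|T-x|\le\eta$ has arbitrarily small probability for small $\eta$. So the switch is eventually profitable, a contradiction.

(b) Suppose that $z(x-)<0$. Fix $\theta<x$ with $\gamma\theta>b_1^*(x-)+b_2^*(x-)$, and put $q_k=(v_k+\kappa)\theta-b_k^*(x-)$. Again $q_1+q_2>\kappa\theta$, and $q_k\le\kappa\theta$ by the lower bound in (5).

Let type $\theta$ switch up to a separating action or, if $x=1$, to bids above all played bids. Nothing changes if $T>x+\eta$. If $T<x-\eta$, then, writing $\bar w_k=1-w_k$, she gains at least
$$q_1\bar w_1+q_2\bar w_2-\kappa\theta\bar w_1\bar w_2-o(1)\ge(q_1+q_2-\kappa\theta)\bar w_1\bar w_2-o(1).$$
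Since $\bar w_1\bar w_2\ge1/4$ when $T>\theta$, we reach the same contradiction. □

**Lemma 5.** *We have $z=0$ on $[0,1)$. Moreover, ties vanish when $n=2$.*

*Proof.* If ties vanish, every point of $(0,1)$ is sharp. Since $z(x-)\le z(x)\le z(x+)$ and $z(0)\ge0$, Lemma 4 then gives $z=0$ on $[0,1)$.

It remains to show that ties vanish when $n=2$. Let $U$ be the open set of points in $(0,1)$ near which $b_1^*$ or $b_2^*$ is constant. Points of $(0,1)$ outside $U$ are sharp. On an interval where $b_l^*$ is constant, $e_l^*$ is strictly decreasing, and $e_k^*$ is non-increasing by Lemma 3(c). Hence $z$ is strictly decreasing on each component $(x_0,x_1)$ of $U$. But Lemma 4 gives $z(x_0+)\le0\le z(x_1-)$.

So $U$ is empty, and both $b_k^*$ are strictly increasing. This rules out levels whose length stays bounded away from zero. The argument applies to every convergent subsequence, so ties vanish along the whole sequence. □

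Section 5 needs one half of this argument for strategies that are not yet known to be equilibria.

**Observation 1.** *Let $n=2$, and let uniformly bounded non-decreasing strategies converge pointwise as $\epsilon\to0$. Suppose that Lemma 3(c) holds on $[0,\bar\theta]$, and that no type $\theta\le\bar\theta$ gains from an action $a\le b(\theta)$. Then $z\le0$ on $[0,\bar\theta)$.*

Indeed, Lemma 4(a) and the upper bound in (5) use only such deviations. They give $z(x)\le z(x+)\le0$ for $x\in[0,\bar\theta)\setminus U$, and $z$ decreases on each component of $U\cap(0,\bar\theta)$.

### 4.3. Division of the Total Bid

**Theorem 1.** *Consider equilibria with $\epsilon\to0$, and suppose that $n=2$ or that ties vanish. Then a subsequence converges to $b^\tau$ for some admissible $\tau$, uniformly on compact subsets of $[0,1)$.*

*Proof.* By Lemma 5, the monotone functions $b_1^*$ and $b_2^*$ have a continuous sum on $[0,1)$. So both are continuous there, and convergence is locally uniform. On this interval put $e=e_1^*=-e_2^*$, and note that $e(0)=0$.

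*Shape of the limit.* On a compact interval where $e\ne0$, Lemma 3(b) eventually applies to both auctions. The increments of $b_1^*$ and $b_2^*$ are therefore in the ratio $r_1:r_2$, and $e$ has slope $r_1\gamma-\psi_1=\Delta$. On a component of $\{e\neq0\}$ with left endpoint $\tau$, it follows that $e(\theta)=\Delta(\theta-\tau)$, so the component extends to 1. Hence $b^*=b^\tau$ on $[0,1)$, where we take $\tau=1$ if $e$ vanishes identically.

Put $h=\Delta(1-\tau)$. We must prove the two bounds in (3).

*The bound $h\le\kappa/4$.* Suppose it fails. Then there are $\rho\in(1/2,1)$ and an interval $[x,y]\subset(0,1)$ on which $e(\theta)>\rho\kappa\theta/2$. By (7), eventually $S_1^-(b(t))\ge\rho$ at every jump point $t\in(x,y]$ of $b_1$.

Let $L$ and $R$ be the probabilities that $T$ lies in the levels of $b_1$ ending and starting at $t$. The sign in $S_1^-(b(t))$ is non-positive when $T\ge t$. Thus $\rho\le L/(L+R)$, or equivalently $R\le\frac{1-\rho}{\rho}L$. Summing a geometric series bounds $\Pr(x\le T\le y)$ by a constant times the probability that $T$ lies in the level containing $x$. The latter tends to zero, a contradiction.

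*The bound $h\le r_2\kappa/2$.* This comes from the highest type. Put $A_k=e_k^*(1)$. We first show that
$$A_1+A_2\ge\kappa/2 .\tag{8}$$
The top levels of the two bids are nested. Along a subsequence, we may assume that the top level of $b_l$ lies within that of $b_k$. Let $P_l\le P_k$ be the probabilities that $T$ lies in them.

We have $S_l^+(b(1))=0$, so $A_l\ge0$ by (7). This proves (8) if $A_k\ge\kappa/2$. Otherwise, let type 1 raise first bid $l$ and then bid $k$ by one tick. By (6), she gains
$$\tfrac12P_l\big(-A_l+o(1)\big)+\tfrac12P_k\big(\tfrac\kappa2-A_k+o(1)\big)\ \ge\ \tfrac12P_l\big(\tfrac\kappa2-A_1-A_2+o(1)\big).$$
The gain cannot be positive, so (8) follows.

Now apply Lemma 3(c) to auction 2 with $y=1$. Letting $\epsilon\to0$ and then $x\uparrow1$ gives $A_2+h\le\frac{r_2}{r_1}(A_1-h)$. Since $A_1\le\kappa/2$ by (5),
$$\frac\kappa2\le(A_1-h)+(A_2+h)\le\frac{A_1-h}{r_1}\le\frac{\kappa/2-h}{r_1}.$$
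This rearranges to $h\le r_2\kappa/2$. □

The point $\theta=1$ has to be excluded. By (8), the total bid of the highest type exceeds her value for the bundle by at least $\kappa/2-o(1)$. The types that overbid by a fixed amount have vanishing probability, yet their incentives restrict the limit through the factor $2r_2$ in (3).

## 5. Constructing Equilibria for Two Bidders

We now show that, for $n=2$, every admissible $\tau$ occurs. Write $(i,j)$ for the action $(i\epsilon_1,j\epsilon_2)$, and call $j-i$ its *offset*. Bids that rise tick for tick keep a constant offset.

**Theorem 2.** *Let $n=2$, $\Delta>0$, $0<\tau<1$ and $\Delta(1-\tau)<K$. Along any sequence $\epsilon\to0$, let $m=m_\epsilon$ be integers with $r_1r_2\epsilon m\to\Delta\tau$. Then, for all small $\epsilon$, there is an equilibrium in which the highest type has offset $m$. These equilibria can be chosen to converge to $b^\tau$, uniformly on compact subsets of $[0,1)$.*

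A fixed-point theorem applied to the auction itself gives no control over the offset. We instead apply it to an auxiliary game, whose prices drive high types to offset $m$. We then show that the resulting strategy is an exact equilibrium of the original game.

*Proof.* We say that an action is *below*, *on* or *above the line* if its offset is less than, equal to or greater than $m$. Note that
$$r_1a_2-r_2a_1=r_1r_2\epsilon(j-i),\qquad r_1b_2^\tau(\theta)-r_2b_1^\tau(\theta)=\Delta\min\{\theta,\tau\}.\tag{9}$$

Choose $\bar\theta\in(\tau,1]$ such that
$$\Delta(\theta-\tau)<\frac{\kappa\theta}2\min\{r_1,r_2\}\qquad\text{for all }\theta\in[0,\bar\theta].\tag{10}$$
If $r_1\ge r_2$, the hypothesis allows $\bar\theta=1$, and we make that choice. Next choose $\sigma\in(\tau,\bar\theta)$, and then $s$ with
$$b_2^\tau(\sigma)/\psi_2<s<\sigma .$$
In particular, $s>\tau$. Put
$$i_0=\lceil b_1^\tau(\sigma)/\epsilon_1\rceil,\qquad j_0=i_0+m,\qquad M=\lceil3\gamma/\epsilon_1\rceil .$$
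By (9), the bids of $(i_0,j_0)$ tend to $b^\tau(\sigma)$.

The auxiliary game differs from the auction in three ways.

- (A1) The permitted actions are those on or below the line with $i\le M$.
- (A2) Types below $s$ must choose $i<i_0$.
- (A3) Against an opponent who plays $(i',j')$, item 1 costs $\epsilon_1i'+\epsilon_2(i'-i_0)_+$ and item 2 costs $\epsilon_2\min\{j',j_0\}$.

Schmeidler's theorem gives an equilibrium $b$ of this game, once actions forbidden by (A2) are assigned a large negative payoff. Prices still depend only on the opponent's action, so (4) holds. Also, if $a$ and $a'$ are permitted for $\theta<\theta'$ respectively, then so are $a\wedge a'$ and $a\vee a'$. As in Lemma 1, we may therefore take $b$ to be a non-decreasing step function. In the following steps, $\epsilon$ is sufficiently small.

**Step 1: high types play on the line.** Let $(i,j)$ be the last played action below the line, if there is one, and suppose it is played by types up to $y$. The deviation $(i,j+1)$ is permitted for these types.

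Every opponent with $j'\in\{j,j+1\}$ has $i'\le i$. For types below $y$ this follows from monotonicity. Later types are on the line, so they have $i'=j'-m\le j+1-m\le i$. The sign in (6) is therefore non-negative. By (A3), the price of item 2 is at most $\epsilon_2j_0$. Since the deviation is unprofitable, $\psi_2y\le\epsilon_2j_0$, and so $y<s$.

Thus $b(\theta-)$ and $b(\theta)$ are on the line for all $\theta\ge s$. By (A2), every played action with $i\ge i_0$ is on the line.

**Step 2: restoring the true prices.** We claim that, under the true utility (1), each type $\theta\ge s$ is optimal among all actions on or below the line. Each type $\theta<s$ is optimal among those that also have $i<i_0$.

The changes in (A3) concern only opponents with $i'>i_0$. These opponents are on the line, so the surcharge on item 1 equals the discount on item 2. Against them, an action on the line has $w_1=w_2$, and an action below the line with $i\le i_0$ has $w_1=w_2=0$. True and auxiliary utilities therefore agree on these actions, which include all played actions.

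No type plays $i=M$. Indeed, one step down the line changes the outcome only against opponents with $i'\ge M-1$. Against each of them it saves at least $(M-1)\epsilon_1/2>\gamma$ in payments, and loses at most $\gamma$ in value. Hence all actions on the line beyond $M$ are equivalent to $(M,M+m)$.

It remains to consider an action $(i,j)$ below the line with $i>i_0$. Suppose that type $\theta$ strictly prefers it to both $(i-1,j)$ and $(i,j+1)$. Opponents with $i'\in\{i-1,i\}$ are on the line, so they have $j'\ge j$. Opponents with $j'\in\{j,j+1\}$ have $i'\le i$, since otherwise they would be on the line with $j'>i+m\ge j+1$. By (6),
$$\frac{(i-1)\epsilon_1}{\psi_1}<\theta<\frac{(j+1)\epsilon_2}{\psi_2}\le\frac{(i+m)\epsilon_2}{\psi_2}.$$
However, the leftmost expression minus the rightmost increases with $i$, because $\Delta>0$. At $i=i_0$ it tends to $b_1^\tau(\sigma)/\psi_1-b_2^\tau(\sigma)/\psi_2>0$. This is a contradiction.

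So one of the two neighbours is at least as good as $(i,j)$. Repeating the argument leads to an action that is on the line or has $i\le i_0$, which proves the claim. From here on, all utilities are the true ones.

**Step 3: actions above the line.** Call an action $a=(i,j)$ above the line a *peak* for $\theta$ if that type strictly prefers it to both $(i+1,j)$ and $(i,j-1)$. Put $d_k=a_k-\psi_k\theta$. We claim that a peak satisfies, for some $\lambda\in[0,1]$,
$$d_1\ge\frac{\kappa\theta}2\lambda-\epsilon,\qquad d_2\le-\frac{\kappa\theta}2(1-\lambda)+\epsilon .\tag{11}$$

Let $I$ and $I'$ be the sets of opponent types with $i'=i$ and $i'=i+1$. Let $J$ be the set with $j'\in\{j-1,j\}$. The strict preferences imply that $I\cup I'$ and $J$ have positive probability. Put $\lambda=\Pr(I)/\Pr(I\cup I')$.

No played action is above the line. Hence $j'<j$ on $I$ and $j'\le j$ on $I'$, and (6) gives the first inequality. On $J$ we have $i'\ge j-1-m\ge i$, so the relevant sign is $0$ on $J\cap I$ and $-1$ on the rest of $J$. If $J$ meets $I$, then it contains $I'$, by monotonicity and because $j'\le j$ on $I'$. In every case, $\Pr(J\cap I)/\Pr(J)\le\lambda$, which gives the second inequality.

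Since $a$ is above the line, (9) also gives
$$r_2d_1-r_1d_2\le\Delta(\theta-\tau)+o(1),\tag{12}$$
uniformly in $\theta$ and $a$. By (11), the left side is at least $\frac{\kappa\theta}2\min\{r_1,r_2\}-\epsilon$. So (10) shows that no type $\theta\le\bar\theta$ has a peak.

For these types, every action above the line is thus weakly worse than an action on the line whose second bid is no larger. Together with Step 2, this has two consequences. Types in $[s,\bar\theta]$ play unrestricted best responses. Types below $s$ cannot gain from any action with $i<i_0$ and $j<j_0$.

**Step 4: the constraint (A2) does not bind.** Suppose that $b(s)$ has $i\ge i_0$ along a subsequence, which we may assume converges pointwise. We verify the hypotheses of Observation 1.

By Step 3, no type in $[0,\bar\theta]$ gains by lowering bids. It remains to check claims (i) and (ii) in the proof of Lemma 3, with $\delta=\epsilon$, at jump points $t\le\bar\theta$. The rest of that proof uses only these claims.

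Claim (i) relies on a downward deviation, so it holds. Claim (ii) relies on raising $b_k(t-)$ by one tick, which produces an action that is at most $b(t)$. For $t\ne s$, this deviation is unprofitable by Step 3. At $t=s$, both $b(s-)$ and $b(s)$ are on the line, and $e_1(s)\ge b_1^\tau(\sigma)-\psi_1s>\epsilon$. By (i), both bids therefore jump by exactly one tick at $s$, so the conclusion of (ii) holds there too.

Observation 1 now gives $b_1^*(s)+b_2^*(s)\le\gamma s$. But $b(s)\ge(i_0,j_0)$, so this sum is at least $\gamma\sigma$, a contradiction.

Hence $b(s)$ has $i<i_0$ and $j<j_0$. For $\theta<s$, inequality (4) with $\theta'=s$ and $a'=b(s)$ shows that any action $a$ is weakly worse than $a\wedge b(s)$. The latter is unprofitable by Step 3. So every type in $[0,\bar\theta]$ plays a best response. If $r_1\ge r_2$, then $\bar\theta=1$ and $b$ is an equilibrium.

**Step 5: the remaining types when $r_1<r_2$.** Write $B=b_1+b_2$. We first show that $\liminf B(y)\ge\gamma y$ for every $y\in(s,1]$.

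Otherwise, there are $x\in(s,y)$ and $c>0$ such that $B(y)\le\gamma x-c$ along a subsequence. About $c/\epsilon$ actions on the line have a total bid in $(\gamma x-c,\gamma x)$. One of them, $a'$, therefore has probability $O(\epsilon)$. Let type $x$ switch to $a'$, and let $w_1,w_2$ refer to her original action. Apart from opponents who play $a'$, there are three cases.

- Against an opponent on the line who bids more than $a'$, nothing changes.
- Against an opponent on the line who bids less than $a'$, we have $w_1=w_2=w$. The gain is $(1-w)(\gamma x-B(T)+\kappa xw)\ge0$, and it is at least $c/2$ for $T\in(x,y)$.
- An opponent below the line has $T<s$, and so $b_2(T)<b_2(x)$. The gain is $(1-w_1)\big((v_1+\kappa)x-b_1(T)\big)$. This is non-negative, because (9) and $B(x)<\gamma x$ give $b_1(T)\le b_1^\tau(x)+o(1)\le(\psi_1+\kappa/4)x+o(1)$.

The switch is thus profitable for small $\epsilon$, contrary to Step 2. By (9) and monotonicity, we conclude that
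$$b_2(\theta-)\ge b_2^\tau(\theta)-o(1)\qquad\text{uniformly on }[\bar\theta,1].\tag{13}$$

Now consider the regret $\max_a u(\theta,a)-u(\theta,b(\theta))$. It is continuous, because $b(\theta)$ is optimal among actions on or below the line for every $\theta$. Suppose that it is not identically zero. Its smallest maximiser $\theta$ then exceeds $\bar\theta$. Let $a$ be a best response of this type with the smallest offset. Then $a$ is above the line and is a peak.

If $a_2\le b_2(\theta-)$, then $a\le b(\theta-)$, so $u(\cdot,a)-u(\cdot,b(\theta-))$ is non-increasing. Slightly lower types would then have at least the same regret, contrary to the choice of $\theta$. Hence $a_2>b_2(\theta-)$, and (13) gives $d_2\ge-\Delta(\theta-\tau)-o(1)$. Combining this with (12),
$$r_2(d_1-d_2)=(r_2d_1-r_1d_2)-(r_2-r_1)d_2\le2r_2\Delta(\theta-\tau)+o(1).$$
On the other hand, (11) gives $d_1-d_2\ge\kappa\theta/2-2\epsilon$. Therefore
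$$\kappa\theta/4\le\Delta(\theta-\tau)+o(1)\le\theta\Delta(1-\tau)+o(1).$$
This is impossible for small $\epsilon$, since $\theta\ge\bar\theta$ and $\Delta(1-\tau)<\kappa/4$. So $b$ is an equilibrium in this case as well.

**Step 6: the limit.** Since $b$ is an equilibrium, it satisfies (5) and respects the ceiling. By Theorem 1, each subsequential limit has the form $b^{\tau'}$ on $[0,1)$. All types in $[s,1]$ have offset $m$, so (9) gives $\min\{\theta,\tau'\}=\tau$ on $(s,1)$. Hence $\tau'=\tau$. □

**Corollary 1.** *Let $n=2$.*

*(a) The limits on $[0,1)$ of equilibria as $\epsilon\to0$ are exactly the strategies $b^\tau$ with $\tau$ admissible.*

*(b) The Shapley strategy $(\psi_1\theta,\psi_2\theta)$ is always a limit. It is the only limit if and only if $\epsilon_1/\epsilon_2=\psi_1/\psi_2$.*

*(c) If $\Delta>0$, the number of equilibria with distinct action distributions is at least*
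$$(1-o(1))\,\frac{\min\{\Delta,K\}}{r_1r_2\,\epsilon}.$$

*Proof.* If $\Delta=0$, all the $b^\tau$ equal the Shapley strategy, so existence and Theorem 1 suffice. If $\Delta>0$, the admissible values form an interval $[\tau_0,1]$ of length $\min\{1,K/\Delta\}$. Theorem 2 covers its interior, and a diagonal argument covers its endpoints. This proves (a) and (b).

For (c), fix a compact interval $C\subset(\tau_0,1)$. For small $\epsilon$, every integer $m$ with $r_1r_2\epsilon m/\Delta\in C$ is the offset of the highest played action in some equilibrium. Otherwise, a sequence of exceptions would have a subsequence along which $r_1r_2\epsilon m$ converges, contradicting Theorem 2. Count these integers and let $C$ exhaust $(\tau_0,1)$. □

Seller $k$ receives $b_k$ evaluated at the second-highest type. With two bidders, the seller with the relatively coarser tick therefore earns at least her Shapley share in every limit. She earns strictly more in every limit other than the Shapley strategy.

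**Example 2.** *Take two bidders and perfect complements, so that $\alpha=\beta=0$ and $\gamma=1$. With equal ticks, the only limit is $(\theta/2,\theta/2)$. If the first tick is twice the second, then $\Delta=K=1/6$ and $\tau=0$ is admissible. Thus $(2\theta/3,\theta/3)$ is a limit, and in it one seller earns twice as much as the other. If the ratio of the ticks is made very large, then $K$ tends to zero, and all limits approach equal division again.*

## 6. Equal Bids on Heterogeneous Items

We now return to the effect observed in [1]. With a common tick and $\alpha\le\beta$, we have $\Delta=(\beta-\alpha)/2$ and $K=\kappa/4$. The two-bidder limits are then given by
$$b_1+b_2=\gamma\theta,\qquad b_2-b_1=(\beta-\alpha)\min\{\theta,\tau\},\qquad(\beta-\alpha)(1-\tau)\le\kappa/2 .$$
For instance, the values $\alpha=0.3$, $\beta=1$ and $\gamma=1.4$, which appear in [1], require $\tau\ge13/14$. With so weak a synergy, all lower types bid their Shapley values in every limit. A strong synergy permits equal bids.

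**Proposition 1.** *If $\kappa\ge n|\beta-\alpha|$, then every finite set of bids common to both auctions admits an equilibrium with $b_1=b_2$, whether or not the ceiling binds. Conversely, let $n=2$ and $\kappa<2|\beta-\alpha|$. Then no such equilibrium exists for a sufficiently small common tick and a ceiling above $\gamma$.*

*Proof.* Restrict all bidders to equal bids, and take an equilibrium of the restricted game. Against it, (1) gives
$$\frac{u(\theta,(a_1,a_1))+u(\theta,(a_2,a_2))}2-u(\theta,(a_1,a_2))=\frac\theta2\,\mathbb E\big[\kappa(w_2-w_1)^2-(\beta-\alpha)(w_2-w_1)\big].$$
The opposing bids are the same in both auctions, so $|w_2-w_1|$ is either zero or at least $1/n$. The right side is therefore non-negative, and unequal bids offer no gain.

For the converse, Theorem 1 would otherwise give a limit with equal bids. This requires $\tau=0$, which is not admissible. □

## 7. Conclusions

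For two bidders and two complementary items, we have determined which equilibria survive when finite bid grids with a non-binding ceiling are refined. The infinite-dimensional family of the continuous game shrinks to a family with at most one parameter. It always contains the Shapley division, and its other members depend on the ratio of the two ticks. Equilibria computed on a fine grid can therefore reflect the choice of grid to first order.

Several questions remain. For more than two bidders, we have only restricted the limits, and only under the assumption that ties vanish. We have not shown that this assumption always holds, or that every admissible $\tau$ is attained. Apart from Proposition 1, we have not treated binding ceilings, and we have not considered three or more items. Finally, we do not know which of the many equilibria the fictitious play algorithm of [1] can reach.
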